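# BRACE: Bipartite-assisted Robbins Algorithm for Community Estimation, with Optimal Error and No Shared Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary bipartite networks can reveal the communities of a primary network whose own signal is weak. The guarantee for the BASIC method assumes that all networks share the primary labels, and it gives only an upper bound. We let every auxiliary network partition the primary nodes in its own way, with an arbitrary and unknown relation to the target partition. Under degree-corrected block models with bounded heterogeneity, we propose a polynomial-time method, BRACE. For sparse independent networks with recoverable auxiliary columns, its mis-clustering rate is $1+o(1)$ times the Bayes risk of an oracle that knows all parameters, and no estimator does better on any such instance. Thus we obtain the leading constant of an exponentially small error, even when the primary signal-to-noise ratio tends to zero. Under arbitrary dependence among the networks, the first stage of BRACE still has exponentially small error.

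## 1. Introduction

A collaboration network usually comes with records linking its authors to papers, institutions and regions. Such bipartite networks are informative about research communities, but their own clusters may split, merge or cut across those communities. A method that uses them should learn this relation from the data, and should lose nothing when there is none.

Gao, Liu, Pan and Sun (2025) introduced bipartite-assisted community detection. Their method, BASIC, applies SCORE (Jin, 2015) to a sum of Gram matrices. Their Theorem A.2 bounds its mis-clustering rate when all networks share the primary labels. It requires no independence, and one informative network suffices. As we recall it, that bound is inverse polynomial in a signal-to-noise ratio; our proofs do not use it. They examine mismatched labels by simulation.

Sharper results are known in related models. Abbe and Sandon (2015) identified the Chernoff–Hellinger threshold for exact recovery. Optimal error exponents were obtained for block models by Yun and Proutière (2016), with degree correction by Gao, Ma, Zhang and Zhou (2018) and Dreveton et al. (2025), and for bipartite networks by Zhou and Amini (2020). Zhou and Li (2020) went beyond the exponent for an ordinary block model. Arts (2026) and Qing (2026) gave sufficient conditions for exact recovery in a single degree-corrected network.

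Layers with different partitions were studied by Cohen-Addad et al. (2024) and, closest to us, by Chen, Liu and Ma (2022). The latter found minimax exponents for two symmetric blocks without degree correction, when each layer flips a common label with small probability. They allow many layers, and their refinement takes the flip probability as an input.

We propose the *Bipartite-assisted Robbins Algorithm for Community Estimation* (BRACE). It summarizes each node by a vector of edge counts, called its signature. The first stage merges nodes with equal signatures and labels them from their pooled held-out edges. The second stage recovers posterior label probabilities from the histogram of signatures.

Several ideas are borrowed. Signatures are the degree profiles of Abbe and Sandon (2015). Labelling one view through an independent view comes from co-training (Blum and Mitchell, 1998), and the sample splitting follows Lei and Zhu (2017). The spectral step follows Gao et al. (2018) and Zhou and Amini (2019). The oracle benchmark and the Poisson identity behind the second stage are due to Robbins (1951, 1956).

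Our contribution has three parts.

1. We remove the shared-label assumption and attain the oracle risk with constant one (Theorem 2). This rules out negative transfer even in the leading constant.
2. We prove a matching lower bound for each configuration of parameters, not only the worst one (Theorem 3).
3. With shared labels and arbitrary dependence, as in BASIC, we obtain an exponential bound (Theorem 1).

Section 2 presents the method and Section 3 its guarantees. Section 4 concludes and lists the restrictions we add to the BASIC model. Proofs are in the Appendix.

## 2. Methodology of BRACE

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_K$ for the $K$-th singular value, and $X[S,T]$ for a submatrix. The mass function of independent Poisson variables with mean vector $a$ is $\mathrm{Poi}(y;a)$. Put
$$\mathrm{KL}(y,a)=\sum_b\Big\{y_b\log\frac{y_b}{a_b}-y_b+a_b\Big\},\qquad D_t(a,a')=\sum_b\{(1-t)a_b+ta_b'-a_b^{1-t}(a_b')^t\}.$$

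For a vector $v\ge0$, its *minority mass* is $\mathsf m(v)=\sum_kv_k-\max_kv_k$. This function is nondecreasing, homogeneous, superadditive and $1$-Lipschitz in $\ell_1$.

The mis-clustering rate $\mathrm{err}(\hat l)$ is the fraction of wrong labels, minimized over renamings of the communities. Positive constants $c,C$ may change from line to line and do not depend on $n$.

### 2.2. DCBM and BiDCBM with network-specific partitions

Let $B^{(0)}=A$ be the symmetric, loop-free adjacency matrix of the primary network. Its labels $l\in[K]^n$, with $K\ge2$, are the target. For $1\le q\le Q$, let $B^{(q)}$ be an $n\times m_q$ bipartite adjacency matrix. Within each network, edges are independent with probabilities
$$\Omega^{(q)}_{ij}=\theta^{(q)}_i\delta^{(q)}_jF^{(q)}(z^{(q)}_i,r^{(q)}_j),\qquad z_i^{(q)}\in[K_q],\quad r_j^{(q)}\in[L_q].$$
For $q=0$ we have $\delta^{(0)}=\theta^{(0)}$, $z^{(0)}=r^{(0)}=l$ and symmetric $F^{(0)}$. The numbers $Q,K_q,L_q$ are fixed and known. Everything else is unknown and may vary with $n$.

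The BASIC model has $z^{(q)}=l$ and $\theta^{(q)}=\theta^{(0)}$ for all $q$. We assume neither. Let $\mathcal T\ni0$ index the networks known to have $z^{(q)}=l$; the default is $\mathcal T=\{0\}$.

**Assumption 1.** For a constant $\kappa$, we have $m_q\le\kappa n$, every row and column community has at least $n/\kappa$ members, and the entries of $\Omega^{(q)}$ lie in $[p_q/\kappa,p_q]$ for some $p_q\in[n^{-3/2},1]$.

Set $d_q=np_q$ and $d=\max_qd_q$. For $q\in\mathcal T$, the signal-to-noise ratio is $s_q=\sigma_K^2(\Omega^{(q)})/d_q$. The distance between rows $k,k'$ of a block matrix $F$ is
$$\Delta_{kk'}=\max_{b,b'}\log\frac{F(k',b)F(k,b')}{F(k,b)F(k',b')}.$$
Let $\Delta_q$ be the smallest distance between rows of $F^{(q)}$, and $\Delta_q'$ the same quantity for its transpose. A minimum over no pairs is $\infty$.

### 2.3. The oracle risk and a Robbins formula for labels

Let $\lambda_i\in\mathbb R^L$, with $L=\sum_qL_q$, list the sums of row $i$ of each $\Omega^{(q)}$ over its column communities. The $K$ primary coordinates come first. Define
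$$f_k(y)=\frac1n\sum_{i:l_i=k}\mathrm{Poi}(y;\lambda_i),\qquad R^*=\sum_y\mathsf m\big(f_1(y),\dots,f_K(y)\big).\tag{1}$$
Thus $R^*$ is the Bayes error for labelling a uniformly chosen node from its Poisson counts, when all parameters and column labels are known. Define $R^*_{\mathcal Q}$ in the same way using only the networks in a set $\mathcal Q\ni0$. Superadditivity gives $R^*\le R^*_{\mathcal Q}\le R^*_{\{0\}}$.

Unlabelled signatures only estimate the mixture $f=\sum_kf_k$. The primary network allows us to unmix it. The first $K$ coordinates of $\lambda_i$, normalized to sum to one, depend only on $l_i$. They form row $l_i$ of a stochastic matrix $\Pi$. Let $y^b$ be obtained from $y$ by moving one count from coordinate $1$ to coordinate $b$.

**Proposition 1.** *If $\Pi$ is invertible and $y_1\ge1$, then*
$$f_k(y)=\frac{\Pi(k,1)}{y_1}\sum_{b=1}^K\Pi^{-1}(b,k)\,y^b_b\,f(y^b).\tag{2}$$
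*The same holds for the mixture over any subset of nodes, and after rescaling the primary means by a common factor.*

*Proof.* We have $y_b^b\,\mathrm{Poi}(y^b;\lambda_i)=y_1\mathrm{Poi}(y;\lambda_i)\lambda_i(b)/\lambda_i(1)$. Summing over $i$ gives
$$y_b^bf(y^b)=y_1\sum_k\frac{\Pi(k,b)}{\Pi(k,1)}f_k(y).\tag{3}$$
Inverting this linear system gives (2). ∎

Formula (2) involves no degree parameter and no parameter of an auxiliary network.

### 2.4. BRACE: Bipartite-assisted Robbins Algorithm for Community Estimation

We use two subroutines.

*Trimming.* For a binary matrix $X$ with mean entry $\hat p$, obtain $X^\circ$ by zeroing the $\lfloor1/\hat p\rfloor$ rows with the largest sums, and likewise for columns.

*Pooling.* Suppose the rows of $X$ are divided into cells and its columns into groups. For a cell $\alpha$ of size $N_\alpha$, let $X_\alpha$ count its edges to each group. Put $\hat\pi_\alpha=X_\alpha/\|X_\alpha\|_1$, with $0/0=0$. The routine $\mathrm{Pool}$ selects $v_1,\dots,v_K$ among the $\hat\pi_\alpha$ to minimize $\sum_\alpha N_\alpha\min_k\|\hat\pi_\alpha-v_k\|_1$. It labels each cell by its nearest centre.

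**Algorithm 1 (pilot).** Fix an integer $J\ge6$ and any sequence $\tau_n\to\infty$.

- **Step 1.** For $q\in\mathcal T$, compute $\hat s_q=\sigma_K^2(B^{(q)\circ})/(n\hat p_q)$. If the maximum is at least $\tau_n$, use the *direct mode*, with the maximizer as *anchor* $a$. Otherwise use the *weak mode*, with $a=0$.
- **Step 2.** Assign nodes independently and uniformly to parts $G_1,\dots,G_J$. Hold out each bipartite column with probability $1/J$. For each $u=2,\dots,J$, run Steps 3–5 with $S=G_1\cup G_u$, three other parts $V_1,V_2,V_3$, and $W=[n]\setminus(S\cup V_1\cup V_2)$. In Steps 3 and 4, the columns of $A$ are restricted to $W$, and those in $V_3$ are held out.
- **Step 3.** For each $q$, keep the rows in $W$, trim, take the best rank-$L_q$ approximation, and normalize its columns to unit length. Choose $L_q$ of these columns as centres, minimizing the sum of squared distances to the nearest centre. Group the columns by nearest centre.
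- **Step 4.** For $i\notin W$, the signature $Y_i$ counts the edges from $i$ to each group of each network, omitting held-out columns. Within each of $S,V_1,V_2$, nodes with equal signatures form a cell.
- **Step 5.** In the direct mode, apply $\mathrm{Pool}$ to the cells of $S$ and the held-out columns of $B^{(a)}$, grouped as in Step 3. In the weak mode, apply $\mathrm{Pool}$ to $A[V_1,V_2]$, with the cells of $V_2$ as groups. Then apply it to $A[S,V_1]$, with the resulting clusters of $V_1$ as groups.
- **Step 6.** Rename the labels of each run to agree best with run $2$ on $G_1$. Output the combined labels $\tilde l$.

**Algorithm 2 (BRACE).**

- **Step 1.** Assign nodes independently and uniformly to $J'=8^{\lceil\log_2(2+n\max_q\hat p_q)\rceil}$ folds. Run Steps 2–4 for each fold $S$, with $W=[n]\setminus S$.
- **Step 2.** Delete $S$ and label $W$ by Algorithm 1. Let $\hat\Pi$ be the row-normalized matrix of block sums of $A[W,W]$. For each $q\ge1$ with $L_q\ge2$, cluster the columns into $L_q$ communities by running the direct mode on $B^{(q)}[W,\cdot]^\top$ alone.
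- **Step 3.** For $i\in S$, let $Y_i$ count its edges to each estimated community of $W$ and each estimated column community. Let $N(y)=\#\{i\in S:Y_i=y\}$.
- **Step 4.** Evaluate (2) with $\hat\Pi$ and $N$ in place of $\Pi$ and $f$. Give node $i$ the maximizing label at $y=Y_i$, first raising $y_1$ to $1$ if it is $0$.
- **Step 5.** Rename each fold's labels so that its pilot agrees best with the full-data pilot $\tilde l$. Output $\hat l$.

Ties and degenerate cases are resolved arbitrarily. Exhaustive search finds all centres in polynomial time.

## 3. Theoretical Guarantees of BRACE

We begin with arbitrary dependence. The BASIC model is the case $\mathcal T=\{0,\dots,Q\}$.

**Theorem 1.** *Let each network in $\mathcal T$ marginally follow the model and satisfy Assumption 1. Their joint law, and all other networks, may be arbitrary. If $s_{\mathcal T}=\max_{q\in\mathcal T}s_q\gg\tau_n$, then with probability tending to one,*
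$$\mathrm{err}(\tilde l)\le\exp(-cs_{\mathcal T}).$$
*In particular, recovery is exact if also $s_{\mathcal T}\ge C\log n$.*

For the sharp results, put $\Lambda=2+d+1/s_0$. Call a sequence *negligible* if it is $o(\Lambda^{-C})$ for every $C$.

**Assumption 2.** The networks are independent, $\Lambda=n^{o(1)}$, and $R^*$ is negligible.

For example, if $d$ and $1/s_0$ are at most polylogarithmic, any $R^*\le n^{-c}$ qualifies. Slowly growing degrees are also allowed. Call an auxiliary network *resolvable* if $d_q(\Delta_q')^2\gg\log\Lambda$. This condition concerns its own columns and says nothing about its relation to $l$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\mathcal Q$ consist of $0$ and any collection of resolvable networks. For every $\varepsilon>0$, with probability tending to one,*
$$\mathrm{err}(\hat l)\le(1+\varepsilon)\Big(1+\frac C{d_0}\Big)R^*_{\mathcal Q}+\frac{\Lambda^C\log n}{n}.$$

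The algorithm is not told $\mathcal Q$. In the lower bound, the estimator may know every parameter and lacks only the numbering of the nodes.

**Theorem 3.** *Suppose Assumption 1 holds, the networks are independent, $d\le n^{o(1)}$, and $R^*\ge n^{-1+c}$. Renumber the primary nodes uniformly at random. For every $\varepsilon>0$ and every estimator $\check l$ of the renumbered labels,*
$$\mathbb P\{\mathrm{err}(\check l)\ge(1-\varepsilon)R^*\}\to1.$$

Theorem 2 holds for every numbering, so the two results combine.

**Corollary 1.** *Under Assumptions 1 and 2, suppose all auxiliary networks are resolvable, $d_0\to\infty$ and $R^*\ge n^{-1+c}$. Then*
$$\mathrm{err}(\hat l)/R^*\to1\quad\text{in probability},$$
*and no estimator achieves a smaller constant.*

**Remark (no negative transfer).** Take $\mathcal Q=\{0\}$ in Theorem 2 and apply Theorem 3 to $A$ alone. If $d_0\to\infty$ and $R^*_{\{0\}}\ge n^{-1+c}$, BRACE makes at most $1+o(1)$ times the errors of any method that uses only $A$. No signal condition on the auxiliary networks is needed.

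The size of $R^*$ is explicit. Let $e^{-h_i}$ be the fraction of nodes $i'$ with $l_{i'}=l_i$ and $\|\lambda_{i'}-\lambda_i\|_\infty\le1$. Define
$$\mathcal I=\min_{l_i\ne l_{i'}}\ \max_{0\le t\le1}\{D_t(\lambda_i,\lambda_{i'})+(1-t)h_i+th_{i'}\}.\tag{4}$$

**Proposition 2.** *Under Assumptions 1 and 2:*

*(a) $R^*=\exp\{-(1+o(1))\mathcal I\}$.*

*(b) With probability tending to one,*
$$\mathrm{err}(\tilde l)\le(R^*)^{1-5/J-o(1)}+n^{-1}(\Lambda+\log n)^Ce^{-cs_0}.$$
*Moreover, $\mathrm{err}(\tilde l)$ is negligible outside an event of negligible probability.*

Part (b) does not need resolvability. If $s_0\gg\log(\Lambda+\log n)$ and $J$ is large, it gives exact recovery when $\mathcal I\ge(1+\varepsilon)\log n$. Theorem 3 rules out exact recovery when $\mathcal I\le(1-\varepsilon)\log n$.

**Example.** Take two auxiliary networks, each with two symmetric blocks, constant degree parameters and degrees of order $\log n$. In each, let $D_{1/2}=\frac12\log n$ between the two row types. Let the four pairs $(z^{(1)}_i,z^{(2)}_i)$ be equally frequent, and let $l_i$ be the parity of their sum. Give $A$ two symmetric blocks and constant degree parameters, with $d_0=\log n$ and $s_0=1/\log n$.

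Neither auxiliary partition is correlated with $l$, and the primary signal vanishes. Nevertheless $R^*=n^{-1/2+o(1)}$, and BRACE has error $(1+o_P(1))R^*$.

## 4. Conclusion

### 4.1. Significance Statement

Auxiliary networks need not share the labels of the primary network. Even a very weak primary network reveals how their partitions relate to its own. Under the conditions of Corollary 1, learning that relation and all the degree parameters costs nothing at leading order.

### 4.2. Limitation and Future Work

Assumption 1 requires bounded heterogeneity and $m_q\asymp n$, which the BASIC model does not impose. Our results therefore do not contain its theorem in every case. Theorem 2 needs sparsity and independence; under arbitrary dependence we analyse only the pilot. The optimal constant remains open for bounded $d_0$ and for networks that are not resolvable. The results are asymptotic, and we report no experiments. At moderate $n$, the histogram in Algorithm 2 would need smoothing.

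## Appendix: Proofs

Within a community, degree parameters differ by at most a factor $\kappa$. By Hoeffding's inequality, with probability $1-O(1/n)$ each random part holds its expected share of every community, up to $O(n^{-1/3})$. This holds both by count and by degree weight. In Sections A.1–A.3 we condition on such a split.

### A.1. Preliminary lemmas

Lemmas 1–4 concern one network $q$, and we write $p=p_q$.

**Lemma 1.** *Let $X$ be $B^{(q)}$ or its submatrix in Step 3 of Algorithm 1, and let $\Omega$ be the corresponding part of $\Omega^{(q)}$. With probability $1-O(n^{-1/2})$,*
$$p/(2\kappa)\le\hat p\le2p,\qquad\|X^\circ-\Omega\|\le C\sqrt{d_q}.$$

*Proof.* The first claim follows from Chebyshev's inequality.

Call a row heavy if its sum exceeds $C_1d_q$, for a large constant $C_1$. If $d_q\ge\log n$, Chernoff's bound excludes heavy rows with probability $1-O(1/n)$. Otherwise, their number has mean at most $1/(4p)$ by Chebyshev's inequality, and variance at most $Cnd_q$ by the Efron–Stein inequality. It thus exceeds $1/(2p)$ with probability $O(d_q^3/n)$. The same holds for columns, so trimming removes every heavy row and column.

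Le, Levina and Vershynin (2017, Theorem 1.1) prove the following. Take a graph on $N$ vertices with independent edges of probability at most $p$. With probability $1-1/N$, deleting the edges at any $10/p$ or fewer vertices leaves an adjacency matrix within $C(\sqrt{Np}+\sqrt{d'})$ of the original expectation in operator norm. Here $d'$ is the remaining maximum degree.

Let $X'$ be $X$ with its heavy rows and columns zeroed. For $d_q\ge1$, that theorem gives $\|X'-\Omega\|\le C\sqrt{d_q}$. For $d_q<1$, the same bound holds because both matrices have row and column sums $O(d_q)$. Finally, $X^\circ=P_1X'P_2$ for coordinate projections deleting $O(1/p)$ indices, and $\|P_1\Omega P_2-\Omega\|_F\le Cp\sqrt{n/p}=C\sqrt{d_q}$. ∎

For two nodes $i,i'$, write $\zeta_j=\Omega^{(q)}_{i'j}/\Omega^{(q)}_{ij}\in[1/\kappa,\kappa]$.

**Lemma 2.** *On the event of Lemma 1, for every $i,i'$ there is a vector $\zeta^*$, constant on the groups of Step 3, with $\sum_j(\zeta_j-\zeta^*_j)^2\le C/p$.*

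*Proof.* Let $\hat\Omega$ be the low-rank approximation. Since $\Omega$ has rank at most $L_q$,
$$\|\hat\Omega-\Omega\|_F^2\le8L_q\|X^\circ-\Omega\|^2\le Cd_q.$$
Let $\hat\omega_j$ and $\omega_j$ be the normalized columns. Columns of $\Omega$ have squared norm at least $cnp^2$, so $\sum_j\|\hat\omega_j-\omega_j\|^2\le C/p$.

The vector $\omega_j$ depends only on the community of $j$. Taking the most accurate $\hat\omega_j$ in each community as a centre shows that the optimal cost in Step 3 is at most $C/p$. In each resulting group, let $j^*$ be the column whose $\omega_{j^*}$ is nearest the centre. The triangle inequality gives $\sum_j\|\omega_j-\omega_{j^*}\|^2\le C/p$.

Let $W_1,W_2$ be the parts of $W$ in the row communities of $i,i'$. Rows in one community are proportional, so $\zeta_j=w\|\omega_j[W_2]\|/\|\omega_j[W_1]\|$ for some $w\asymp1$ not depending on $j$. Both norms lie in $[c,1]$. Hence $|\zeta_j-\zeta_{j^*}|\le C\|\omega_j-\omega_{j^*}\|$, and we take $\zeta_j^*=\zeta_{j^*}$. ∎

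Let $\mathcal C$ contain at least $cn$ columns from each column community, and divide it into groups. Let $a_i$ list the group sums of row $i$ of $\Omega^{(q)}$. The *profile* $a_i/\|a_i\|_1$ depends only on the row community $k$ of $i$, and we denote it by $\pi_k$.

**Lemma 3.** *Let $i,i'$ lie in row communities $k,k'$, and let $\zeta^*$ be constant on groups. Then*
$$D_t(a_i,a_{i'})\ge\sum_{j\in\mathcal C}D_t(\Omega_{ij},\Omega_{i'j})-Cp\sum_{j\in\mathcal C}(\zeta_j-\zeta_j^*)^2,\tag{5}$$
$$c\Delta_{kk'}-\frac Cn\sum_{j\in\mathcal C}|\zeta_j-\zeta_j^*|\le\|\pi_k-\pi_{k'}\|_1\le C\Delta_{kk'}.\tag{6}$$

*Proof.* We have $D_t(\Omega_{ij},\Omega_{i'j})=\Omega_{ij}\phi(\zeta_j)$, where $\phi(x)=1-t+tx-x^t$ and $0\le\phi''\le\kappa^2$ on $[1/\kappa,\kappa]$. In each group, expand $\phi$ around the $\Omega_{ij}$-weighted mean of $\zeta$. The linear terms cancel. The weighted sum of squares about the mean is at most that about $\zeta^*$. This proves (5).

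Let $\bar\zeta$ be the weighted mean over all of $\mathcal C$. Then
$$\|\pi_k-\pi_{k'}\|_1=\frac1{\|a_{i'}\|_1}\sum_{\text{groups }b}\Big|\sum_{j\in b}\Omega_{ij}(\zeta_j-\bar\zeta)\Big|.$$
The outer sum lies between $H-2\sum_j\Omega_{ij}|\zeta_j-\zeta_j^*|$ and $H$, where $H=\sum_j\Omega_{ij}|\zeta_j-\bar\zeta|$. The range of $\zeta$ is of order $\Delta_{kk'}$, and each extreme is attained on at least $cn$ columns. So $H\asymp d_q\Delta_{kk'}$, while $\|a_{i'}\|_1\asymp d_q$. ∎

Now apply $\mathrm{Pool}$ to a block of a network $q\in\mathcal T$, with columns $\mathcal C$ and at least $cn$ rows from each community. Let $g$ be any labelling that is constant on cells. Put
$$\rho=\min_{k\ne k'}\|\pi_k-\pi_{k'}\|_1,\qquad e_\alpha=\Big\|X_\alpha-\sum_{i\in\alpha}a_i\Big\|_1,\qquad\beta=\sum_i\|\pi_{l_i}-\pi_{g_i}\|_1.$$

**Lemma 4.** *There is $c_0>0$ with the following property. If $\rho>0$ and $\beta+\sum_\alpha e_\alpha/d_q\le c_0n\rho$, then the number of errors of $\mathrm{Pool}$, up to renaming, is at most*
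$$C\beta/\rho+\sum_\alpha N_\alpha\mathbb I\{e_\alpha\ge c_0N_\alpha d_q\rho\}.\tag{7}$$

*Proof.* Let $\beta_\alpha$ be the contribution of cell $\alpha$ to $\beta$. Since $\|a_i\|_1\asymp d_q$,
$$N_\alpha\|\hat\pi_\alpha-\pi_{g_\alpha}\|_1\le C(e_\alpha/d_q+\beta_\alpha).\tag{8}$$
Hence $\Sigma=\sum_\alpha\sum_{i\in\alpha}\|\hat\pi_\alpha-\pi_{l_i}\|_1\le Cc_0n\rho$.

Taking the $\hat\pi_\alpha$ nearest each $\pi_k$ as centres shows that the optimal cost is at most $2\Sigma$. So each $\pi_k$ has a centre within $3\Sigma/(cn)$, which is less than $\rho/8$ for small $c_0$. This matches centres with communities bijectively.

Every cell with $\|\hat\pi_\alpha-\pi_{g_\alpha}\|_1<\rho/4$ then receives label $g_\alpha$. By (8), any other cell has $\beta_\alpha\ge c_0N_\alpha\rho$ or $e_\alpha\ge c_0N_\alpha d_q\rho$. Finally, $\#\{i:g_i\ne l_i\}\le\beta/\rho$. ∎

**Lemma 5.** *Let each $Y_i$ have mean $a_i$ and at most $L$ independent coordinates, each Poisson or a sum of independent Bernoulli variables. Suppose $h_i\ge0$ and*
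$$\max_t\{D_t(a_i,a_{i'})+(1-t)h_i+th_{i'}\}\ge I\quad\text{whenever }l_i\ne l_{i'}.$$
*Then some function $g$ satisfies, for all $\varepsilon\in(0,1)$,*
$$\sum_i\mathbb P\{g(Y_i)\ne l_i\}\le(2/\varepsilon)^Le^{-(1-\varepsilon)I}\sum_ie^{h_i}.$$

*Proof.* Let $g(y)$ be the label of a node minimizing $h_i+\mathrm{KL}(y,a_i)$. We have the identity
$$(1-t)\mathrm{KL}(y,a)+t\,\mathrm{KL}(y,a')=D_t(a,a')+\mathrm{KL}\big(y,a^{1-t}(a')^t\big).$$
Therefore $g(Y_i)\ne l_i$ forces $h_i+\mathrm{KL}(Y_i,a_i)\ge I$.

By Chernoff's bound, each coordinate's contribution $Z$ to $\mathrm{KL}(Y_i,a_i)$ satisfies $\mathbb P(Z\ge x)\le2e^{-x}$. Thus $\mathbb Ee^{(1-\varepsilon)Z}\le2/\varepsilon$. Independence and Markov's inequality finish the proof. ∎

Divide the nodes by label and by the unit cube containing $\lambda_i$. This shows that the weights in (4) satisfy
$$\sum_ie^{h_i}\le nK(Cd+1)^L\le n\Lambda^C.\tag{9}$$

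### A.2. Proof of Theorem 1

We first run the direct mode with a fixed anchor such that $s=d_a\Delta_a^2\to\infty$. We show that, whatever the other networks are,
$$\mathbb P\{\mathrm{err}(\tilde l)>e^{-cs}\}\le e^{-cs}+O(n^{-1/2}).\tag{10}$$

Condition on the anchor's submatrix in Step 3, on the event of Lemma 1. By Lemma 2, the subtracted term in (6) is $O(d_a^{-1/2})=o(\Delta_a)$. So the profiles of communities $k,k'$ are at distance of order $\Delta_{kk'}$, both on the held-out columns and on the others. In particular, $\rho\ge c\Delta_a$.

Let $g_i$ be the community whose profile is nearest to the normalized anchor part of $Y_i$. This labelling is constant on cells. Bernstein's inequality gives $\mathbb P(g_i=k')\le C\exp(-cd_a\Delta_{l_ik'}^2)$. Since $x\exp(-cd_ax^2/2)\le Cd_a^{-1/2}\le C\rho$, we get
$$\mathbb E\beta\le Cn\rho e^{-cs}.$$

Define $e_i$ as $e_\alpha$ for the singleton $\{i\}$, and put $Z=\sum_ie_i\mathbb I\{e_i\ge c_0d_a\rho/2\}$. Bernstein's inequality and Cauchy–Schwarz give $\mathbb EZ\le Cnd_a\rho e^{-cs}$.

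We have $e_\alpha\le\sum_{i\in\alpha}e_i$. Hence, for *every* partition into cells,
$$\sum_\alpha e_\alpha\le\frac{c_0nd_a\rho}2+Z,\qquad\sum_\alpha N_\alpha\mathbb I\{e_\alpha\ge c_0N_\alpha d_a\rho\}\le\frac{2Z}{c_0d_a\rho}.$$
Both $\beta$ and $Z$ depend on the anchor alone. Lemma 4 and Markov's inequality now bound the errors of each run by $ne^{-cs}$, with the probability required in (10). Step 6 then aligns the runs correctly, because $G_1$ contains $cn$ nodes from each community. This proves (10).

Next, fix a row of $\Omega^{(q)}$ in community $k$, and replace each row of community $k'$ by a suitable multiple of it. The entries change by at most $Cp_q\Delta_{kk'}$, and the rank falls below $K$. Hence
$$s_q\le Cd_q\Delta_q^2\qquad(q\in\mathcal T).\tag{11}$$

Lemma 1 and Weyl's inequality give $c\sqrt{s_q}-C\le\sqrt{\hat s_q}\le C\sqrt{s_q}+C$. So, with probability $1-O(n^{-1/2})$,
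$$\text{the direct mode is chosen only with }s_a\ge c\max(\tau_n,s_{\mathcal T}),\tag{12}$$
and it is chosen whenever $s_{\mathcal T}\gg\tau_n$. Apply (10) to each of the boundedly many anchors satisfying (12). ∎

### A.3. Proof of Proposition 2

**(a)** Lemma 5 and (9) give $R^*\le(2/\varepsilon)^L\Lambda^Ce^{-(1-\varepsilon)\mathcal I}$.

For the converse, let $i,i',t$ attain (4). Let $\psi(t)$ be the expression in braces there, and put $\xi=\lambda_i^{1-t}\lambda_{i'}^t$. Differentiation gives
$$h_i+\mathrm{KL}(\xi,\lambda_i)=\psi(t)-t\psi'(t),\qquad h_{i'}+\mathrm{KL}(\xi,\lambda_{i'})=\psi(t)+(1-t)\psi'(t).$$
Both are at most $\mathcal I$, by the optimality conditions on $[0,1]$.

Take $y=\lfloor\xi\rfloor$. Corresponding coordinates of all the mean vectors are comparable, so $\mathrm{KL}(y,\lambda_j)\le\mathrm{KL}(\xi,\lambda_i)+C$ whenever $\|\lambda_j-\lambda_i\|_\infty\le1$. Stirling's formula then gives $f_{l_i}(y)\ge\Lambda^{-C}e^{-\mathcal I}$, and likewise for $i'$. Hence $R^*\ge\Lambda^{-C}e^{-\mathcal I}$. Since $R^*$ is negligible, $\log\Lambda=o(\mathcal I)$, and (a) follows.

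The term $y=0$ in (1) also shows that
$$R^*\ge ce^{-Cd}.\tag{13}$$
Thus Assumption 2 forces $d\to\infty$.

**(b)** It suffices to treat separately the weak mode and each anchor allowed by (12). In all these cases, $d_a\Delta_a^2\ge cs_0$ and $\Delta_a\ge c/\Lambda$.

*Cells are nearly pure.* Condition on the submatrices in Step 3, on the events of Lemma 1. By Lemma 2, (5) and the balance of the split,
$$D_t(\mathbb EY_i,\mathbb EY_{i'})\ge(1-5/J-o(1))D_t(\lambda_i,\lambda_{i'})-C.$$
Apply Lemma 5 and (9), with $\varepsilon\to0$ slowly. They give a labelling $g$, constant on cells, whose expected number of errors is at most $n\nu$, where
$$\nu=\exp\{-(1-5/J-o(1))\mathcal I\}.$$
This sequence is negligible. With probability $1-O(1/n)$, the number of cells is at most $M=\{C(d+\log n)\}^L=n^{o(1)}$.

*Pooled noise is small.* Each block used in Step 5 is independent of its cells and groups. Conditionally on them, Cauchy–Schwarz gives $\mathbb E\sum_\alpha e_\alpha\le CM\sqrt{nd_a}$. So
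$$\frac{\beta+\sum_\alpha e_\alpha/d_a}{n\Delta_a}$$
has mean at most $C\Lambda\nu+CM/\sqrt{ns_0}$ on these events. By Markov's inequality, it is negligible outside an event of negligible probability. Whenever $\rho\ge c\Delta_a$, Lemma 4 therefore applies and gives a negligible fraction of errors.

*Profiles are separated.* In the direct mode, $\rho\ge c\Delta_a$ was shown in Section A.2. In the weak mode, $\zeta_j$ depends only on $l_j$. For $j\in V_2$, let $\zeta_j^*$ be its value on community $g_j$. The subtracted term in (6) is then $o(\Delta_{kk'})$, so the first call of $\mathrm{Pool}$ has $\rho\ge c\Delta_0$ and makes $o(n)$ errors. Repeating this argument with its output in place of $g$ gives $\rho\ge c\Delta_0$ for the second call.

*Counting errors.* The final call has boundedly many groups. By Bernstein's inequality, the sum in (7) has conditional mean at most
$$C\sum_\alpha N_\alpha e^{-cN_\alpha s_0}\le CMs_0^{-1}e^{-cs_0/2}.$$
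Outside an event of negligible probability, the number of errors is thus bounded by a variable with mean at most $Cn\Lambda\nu+CM\Lambda e^{-cs_0}$. Markov's inequality gives both assertions for each run, and Step 6 aligns the runs as before. ∎

This proof uses $\mathcal I$ only through Lemma 5. It therefore holds for any nonnegative weights satisfying (9) for which (4) is much larger than $\log\Lambda$.

### A.4. Counts in a small fold

This subsection uses only Assumption 1, independence, $\max_qd_q\le d\le\Lambda=n^{o(1)}$ and $d\to\infty$. All its statements also hold for a subcollection $\mathcal Q$ of networks.

Let $S$ contain each node independently with probability $\eta\asymp d^{-3}$, and let $W$ be its complement. Let $\lambda_i^\eta$ be $\lambda_i$ with its primary coordinates multiplied by $1-\eta$. Define $f_k^\eta$ and $R^\eta$ from it as in (1). By balance, the expected counts of $i\in S$ to the true communities, omitting primary columns in $S$, are $\lambda_i^\eta(1+O(n^{-1/3}))$.

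For $\|y\|_1\le d^2$, we have $f_k^\eta(y)/f_k(y)=e^{O(\eta d^2)}=1+o(1)$. A Poisson or Bernoulli total with mean $O(d)$ exceeds $d^2-1$ with probability at most $e^{-d^2}$, which is $o(R^*)$ by (13). Hence
$$R^\eta=(1+o(1))R^*,\tag{14}$$
and this remains true if the sum defining $R^\eta$ is restricted to $\|y\|_1\le d^2$.

Let $T_i$ be the set of neighbours of $i\in S$ in all networks, omitting primary columns in $S$. For $|T|\le d^2$,
$$\mathbb P(T_i=T)=(1+O(n^{-1/2}))\,e^{-\sum_j\Omega_{ij}}\prod_{j\in T}\Omega_{ij}.\tag{15}$$
Suppose the columns of each network are divided into groups of size at least $cn$, and let $Y_i$ be the group counts. Sum (15) over sets with given counts. In the multinomial expansion, terms with a repeated column form a fraction $O(d^4/n)$. So
$$\mathbb P(Y_i=y)=(1+O(n^{-1/2}))\,\mathrm{Poi}(y;\mathbb EY_i),\qquad\|y\|_1\le d^2.\tag{16}$$

Write $U\approx V$ if $|U-V|\le C\Lambda^{-2}V+\Lambda^C\log n$. By Bernstein's inequality, a sum $U$ of independent $[0,1]$ variables satisfies $U\approx\mathbb EU$ with probability $1-n^{-2}$. In particular, with probability $1-O(1/n)$,
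$$\sum_{i\in S:l_i=k}\mathrm{Poi}(y;\lambda_i^\eta)\approx\eta nf_k^\eta(y)\quad\text{for all }k\text{ and }\|y\|_1\le d^2.\tag{17}$$

### A.5. Proof of Theorem 2

By Lemma 1, with probability tending to one $J'$ takes one of boundedly many values, all of order $d^3$. We may therefore treat $J'$ as fixed, and set $\eta=1/J'$. Each event excluded below for a single fold has negligible probability, so we can exclude it for all folds at once.

*The pilots.* Deleting $S$ preserves Assumption 1 with a larger $\kappa$, and changes $s_0$ by a bounded factor. With the original weights $h_i$, it leaves (4) at least $\mathcal I/2$. By Section A.3, the labels on $W$ have negligible error. By (10) applied to the transpose, so do the column labels of each resolvable network. Rename the true communities to match these estimates. Step 5 makes the names consistent across folds.

*The matrix $\hat\Pi$.* Rescale within communities so that $\theta^{(0)}_i\asymp1$. Then $\Pi=H_1^{-1}F^{(0)}H_2$ for diagonal matrices with entries of order $d_0$ and $n$, respectively. Also $\sigma_K(\Omega^{(0)})\le Cn\sigma_K(F^{(0)})$. Hence
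$$\|\Pi^{-1}\|\le C\sqrt{d_0/s_0}\le C\Lambda.$$

Under the true labels, the block sums of $A[W,W]$ have means of order $nd_0\ge cn/\Lambda$, so their relative errors are negligible. The sum of squared degrees has mean at most $Cn\Lambda^2$. By Markov and Cauchy–Schwarz, with probability $1-\epsilon^{1/2}$ every set of $\epsilon n$ nodes has total degree at most $Cn\Lambda\epsilon^{1/4}$. Take $\epsilon$ to be the negligible bound on the pilot's error. It follows that $\hat\Pi-\Pi$ is negligible, and hence so is $\hat\Pi^{-1}-\Pi^{-1}$.

*The histogram.* Write a signature as $(y,x)$, where $y$ comes from $\mathcal Q$ and $x$ from the other networks. Below, $\lambda_i^\eta$ and $f_k^\eta$ refer to $\mathcal Q$. Condition on $S$, on Step 2, and on all $x_i$. The $y$-parts remain independent. Put
$$\Phi_k(y,x)=\sum_{i\in S:\,l_i=k,\,x_i=x}\mathrm{Poi}(y;\lambda_i^\eta),\qquad\Phi=\sum_k\Phi_k.$$
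Let $N_k(y,x)$ count the nodes in $S$ with label $k$ and signature $(y,x)$.

The pilots' errors change the mean counts by a negligible relative amount. So (16) and Bernstein's inequality give
$$N_k(y,x)\approx\Phi_k(y,x)\quad\text{whenever }\|(y,x)\|_1\le d^2.\tag{18}$$
There are at most $\Lambda^C$ such signatures.

*The decision.* Fix one with $y_1\ge1$, and let $\hat\Phi_k$ be its score in Step 4. Proposition 1 holds for $\Phi_k(\cdot,x)$, and (3) gives $y_b^b\Phi(y^b,x)/y_1\le C\Phi(y,x)$. Combining this with (18) and the bounds on $\hat\Pi$ yields
$$|\hat\Phi_k-\Phi_k|\le\epsilon'\Phi+\gamma,\qquad\epsilon'=C/\Lambda,\quad\gamma=\Lambda^C\log n.$$

Let $\hat k$ be the selected label, and put $m=\mathsf m(\Phi_1,\dots,\Phi_K)$. Then $\max_k\Phi_k-\Phi_{\hat k}\le2\epsilon'\Phi+2\gamma$. If $\hat k$ is not a maximizer, then $\Phi_{\hat k}\le m$, which gives $\Phi\le4m+4\gamma$ for large $n$. In either case,
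$$\sum_{k\ne\hat k}\Phi_k\le(1+8\epsilon')m+4\gamma.\tag{19}$$

A signature with $y_1=0$ is labelled like the signature $y^+$ whose first coordinate is $1$. We have $\Phi_k(y,x)\le(C/d_0)\Phi_k(y^+,x)$ for every $k$. These signatures therefore multiply the sum of the bounds (19) by at most $1+C/d_0$.

*Summing.* Superadditivity and (17) give
$$\sum_x\mathsf m\big((\Phi_k(y,x))_k\big)\le(1+o(1))\,\eta n\,\mathsf m\big((f_k^\eta(y))_k\big)+\Lambda^C\log n.$$
Combine this with (14), (18) and (19). Among nodes of total degree at most $d^2-1$, the fold has at most
$$(1+o(1))(1+C/d_0)\,\eta nR^*_{\mathcal Q}+\Lambda^C\log n$$
errors. Across all folds, the remaining nodes have expected number at most $ne^{-d^2}=o(nR^*)$. Summing over the $1/\eta$ folds proves the theorem. ∎

### A.6. Proof of Theorem 3

Use Section A.4 with both $d$ and $\Lambda$ replaced by $d+\log n$. Divide the original nodes at random into $1/\eta=\lceil d^3\rceil$ folds, and fix one fold $S$. Let $Y_i$ count the members of $T_i$ in the true column communities, and let $N_k(y)=\#\{i\in S:l_i=k,\ Y_i=y\}$. Put $m_y=\mathsf m((N_k(y))_k)$.

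By (14), (16), (17) and Bernstein's inequality,
$$\sum_{\|y\|_1\le d^2}m_y=(1+o_P(1))\,\eta nR^*.\tag{20}$$
The additive errors total $n^{o(1)}$ and are absorbed, since $\eta nR^*\ge n^{c-o(1)}$.

*Clean nodes.* For $\|y\|_1\le d^2$, let $P_y$ be the law on neighbour sets with counts $y$ that gives $T$ probability proportional to $\prod_{j\in T}\delta_j$. By (15), the law of $T_i$ given $Y_i=y$ is pointwise within a factor $1+O(n^{-1/2})$ of $P_y$, for every $i$. We may thus generate $T_i$ from $P_y$ with probability $1-n^{-1/3}$, and from a residual law otherwise.

Call $i\in S$ *clean* if $\|Y_i\|_1\le d^2$, the set $T_i$ was drawn from $P_{Y_i}$, and $i$ has no primary neighbour in $S$. Given all the $Y_i$, a node with $\|Y_i\|_1\le d^2$ fails to be clean with probability at most $n^{-1/3}+C\eta d=o(1)$.

Let $m_y'\le m_y$ be the minority mass among clean nodes with signature $y$. Among all nodes with that signature, select the $m_y$ minority nodes and $\min(m_y,\max_kN_k(y))$ majority nodes. This set has at most $2m_y$ members and minority mass $m_y$. Since $\mathsf m$ is monotone and $1$-Lipschitz, $m_y-m_y'$ has conditional mean $o(m_y)$, uniformly in $y$. Therefore (20) also holds for $m_y'$.

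*Clean nodes are indistinguishable.* Reveal $S$, all the $Y_i$, the set of clean nodes, and the new position of every other node. For each $y$, also reveal the set of positions occupied by clean nodes with signature $y$.

These nodes have no edges within $S$, and their neighbour sets are independent with the same law $P_y$. Given the data and the revealed information, they are therefore uniformly arranged on their positions, independently over $y$.

Condition also on the estimator's output, and fix a renaming of its labels. Let $Z_y$ count its errors among the $N$ clean nodes with signature $y$. Each position is wrong with probability at least $m_y'/N$, so $\mathbb EZ_y\ge m_y'$.

Moreover, $Z_y=\sum_iw(i,\sigma(i))$ for a binary array $w$ and a uniform permutation $\sigma$. For $N\ge2$, its variance is $(N-1)^{-1}$ times the sum of squares of the doubly centred array (Hoeffding, 1951). Hence
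$$\operatorname{Var}Z_y\le\frac1{N-1}\sum_{i,j}w(i,j)\le2\,\mathbb EZ_y.$$
For $N\le1$ the variance is zero.

Apply Chebyshev's inequality to $\sum_yZ_y$, and take a union bound over the $K!$ renamings. With probability $1-o(1)$, the fold contains at least $(1-\varepsilon/2)\eta nR^*$ errors under every renaming. By Markov's inequality, this holds for a fraction $1-o_P(1)$ of the folds. Summing over those folds completes the proof. ∎
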